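# A Strongly Convergent Randomized Method for Convex Bilevel Problems with VIP and CFPP Constraints, with a Nearly Optimal Evaluation Count among Span Methods

Claude

*Autonomous unpublished manuscript*

**Abstract:** Zeng, Ceng, Zheng and Wang proved strong convergence, without a rate, of a cyclic method for a convex bilevel problem constrained by a pseudomonotone variational inequality and by the common fixed points of $N$ nonexpansive mappings. Under their assumptions on the data, we give a randomized method that converges strongly to the same point with probability one and needs no lower bound on the line search steps. It makes all $N$ fixed-point residuals at most $\varepsilon$ after an expected $O\big((N\varrho^{2/3}+\sqrt N\varrho^2)\log 2N\big)$ evaluations of the mappings. Here $\varrho=R/\varepsilon$, and $R$ bounds the distance of the iterates from the solution. The cyclic method needs order $N\varrho^2$ evaluations in the worst case. For every $N\ge2$ and large $\varrho$, our bound is optimal up to logarithmic factors among deterministic or randomized span methods in infinite dimension. The count leaves out the cost of projections onto polyhedra, which require no evaluations.

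**Keywords:** convex bilevel optimization; variational inequality; common fixed point; strong convergence; oracle complexity

**MSC:** 47H09; 47J25; 65K15; 68W20; 90C60

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $\mathcal H$, with metric projection $P_C$ and normal cone $N_C$. For $A:\mathcal H\to\mathcal H$, the variational inequality problem (VIP) asks for $x\in C$ with $\langle Ax,v-x\rangle\ge0$ for all $v\in C$. Its solution set is $\mathrm{VI}(C,A)$. Korpelevich's extragradient method [2] has been adapted, for instance in [3], to solve a VIP together with the common fixed point problem (CFPP) of nonexpansive mappings $T_1,\dots,T_N$.

Zeng, Ceng, Zheng and Wang [1] added the inner problem of a convex bilevel optimization problem (CBOP). Their feasible set is
$$\Omega=\bigcap_{i=1}^N\mathrm{Fix}(T_i)\cap \mathrm{VI}(C,A)\cap S_*,\qquad S_*=\operatorname{argmin}(f+g).$$
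Their algorithm combines inertial, forward-backward, extragradient and viscosity steps, and visits the $T_i$ cyclically. Their main result [1, Theorem 1] is strong convergence to the point $x^*=P_\Omega F(x^*)$, where $F$ is a contraction. It assumes that the line search steps stay bounded away from zero, and it gives no rate.

We ask how many evaluations of the individual mappings a strongly convergent method needs to reach
$$\max_{1\le i\le N}\|x-T_ix\|\le\varepsilon. \tag{1}$$
Write $\varrho=R/\varepsilon$, where $R$ bounds the distance to the solution.

For one mapping, Halpern's iteration needs $O(\varrho)$ evaluations, which is optimal [4–6]. Recent rates for hierarchical problems concern a single inner inclusion [7]. For several mappings there are general convergence theorems [8] and rates under error bounds [9]. Without an error bound, the best estimate we know for (1) is $O(N\varrho^2)$, which follows from Haugazeau's method [10]. Finite-sum methods [11] control the residual of the averaged mapping, and the standard passage from it to (1) gives nothing better. If the $T_i$ are projections, the residuals are convex and $\tilde O(N\varrho^{2/3}+\varrho^2)$ evaluations suffice [12,13]. The residual of a general nonexpansive mapping is not convex.

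We prove two results.

* Under the assumptions of [1] on the data, a new randomized method converges strongly to $x^*$ with probability one, with no hypothesis on the line search steps. It reaches (1) after an expected
$$O\big((N\varrho^{2/3}+\sqrt N\,\varrho^2)\log 2N\big)$$
evaluations (Theorem 1). The method of [1] needs order $N\varrho^2$ in the worst case (Remark 2).
* For $N\ge2$ and large $\varrho$, both terms are necessary up to logarithmic factors for span methods in infinite dimension (Theorem 3). In particular, the factor $\sqrt N$, which is absent for projections, cannot be removed.

Several ingredients are borrowed. Projection of an anchor onto shrinking outer approximations comes from [10,14], and the separating test of Section 2 from [15–17]. Multiplicative reweighting of constraints is Clarkson's idea [18]. Full passes triggered by a coin toss appear in [19], and our auxiliary vectors follow online gradient descent [20]. The estimate for averages of approximate fixed points is a form of Zarantonello's inequality [21]. The lower bound uses chains in the style of [22], and its term $N\varrho^{2/3}$ adapts the construction of [12]. To our knowledge, the upper bound for general nonexpansive mappings and the lower bound involving $\sqrt N\varrho^2$ are new.

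Section 2 collects the tools. Section 3 presents the method and its analysis. Section 4 proves the lower bound, and Section 5 treats a constrained LASSO problem.

## 2. Preliminaries

Recall that $A$ is pseudomonotone if $\langle Ax,v-x\rangle\ge0$ implies $\langle Av,v-x\rangle\ge0$. We work under the assumptions that [1] places on the data.

**Condition 1.**

1. $A$ is pseudomonotone and $L$-Lipschitz on $\mathcal H$, and $\|Az\|\le\liminf_k\|Az_k\|$ whenever $z_k\in C$ and $z_k\rightharpoonup z$.
2. $f,g:\mathcal H\to\mathbb R$ are convex and lower semicontinuous, $f$ is differentiable, and $\nabla f$ is uniformly continuous on bounded sets.
3. $T_1,\dots,T_N:\mathcal H\to\mathcal H$ are nonexpansive, $F$ is a $\kappa$-contraction on $\mathcal H$ with $\kappa<1$, and $\Omega\ne\emptyset$.

**Lemma 1** (see [23] and [1, Lemmas 1, 3, 5]).

(i) *If $Q$ is closed and convex, $y=P_Qu$ and $p\in Q$, then $\langle u-y,p-y\rangle\le0$ and $\|p-y\|^2\le\|p-u\|^2-\|y-u\|^2$.*

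(ii) *If $T$ is nonexpansive and $G=I-T$, then $\langle Gx-Gz,x-z\rangle\ge\frac12\|Gx-Gz\|^2$. If $x_k\rightharpoonup x$ and $Gx_k\to0$, then $Gx=0$.*

(iii) *A point $z\in C$ solves the VIP if and only if $\langle Av,v-z\rangle\ge0$ for all $v\in C$. Hence $\mathrm{VI}(C,A)$ and $\Omega$ are closed and convex.*

Call $z\in C$ an *$\varepsilon$-solution of the VIP* if $Az+N_C(z)$ contains a vector of norm at most $\varepsilon$. The next argument follows [1, Lemma 12].

**Lemma 2.** *If $z_k$ is an $\varepsilon_k$-solution of the VIP, $\varepsilon_k\to0$ and $z_k\rightharpoonup z$, then $z\in\mathrm{VI}(C,A)$.*

**Proof.** We have $z\in C$. We may assume $Az\neq0$, so that $\liminf_k\|Az_k\|>0$. For $v\in C$ and large $k$, put
$$v_k=v+\varepsilon_k\|v-z_k\|\,Az_k/\|Az_k\|^2.$$
Then $v_k\to v$ and $\langle Az_k,v_k-z_k\rangle\ge0$. Thus $\langle Av_k,v_k-z_k\rangle\ge0$, and in the limit $\langle Av,v-z\rangle\ge0$. Apply Lemma 1(iii). □

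Let $(E,h)$ be either $(\nabla f,g)$ or $(A,\iota_C)$, where $\iota_C$ is the indicator function of $C$. Put $z_\alpha=\mathrm{prox}_{\alpha h}(y-\alpha Ey)$. We use the standard inequalities (see [17] and [1, Lemma 2])
$$\|z_\alpha-y\|\le\|z_\beta-y\|\le(\beta/\alpha)\|z_\alpha-y\|\qquad(0<\alpha\le\beta). \tag{2}$$

**Test at $y$ with tolerance $\varepsilon$.** Take the first $\alpha\in\{1,\frac12,\frac14,\dots\}$ such that $z=z_\alpha$ satisfies $\alpha\|Ez-Ey\|\le\frac12\|z-y\|$. Put
$$\xi=(y-z)/\alpha+Ez-Ey\in Ez+\partial h(z).$$
*Accept* if $\|\xi\|\le\varepsilon$. Otherwise *reject* and return the half-space $\{p:\langle\xi,p-z\rangle\le0\}$.

**Lemma 3.** *The test terminates. If it accepts, then $\|y-z\|\le2\varepsilon$. If it rejects, the half-space contains $\Omega$, and its distance from $y$ has a positive lower bound that is uniform for $y$ in a bounded set. If $E$ is $L$-Lipschitz, $\varepsilon/(36\max\{1,L\})$ is such a bound.*

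**Proof.** Termination is clear for $A$. The function $g$ is continuous, so it has a subgradient $s$ at $y$, and $\|z_\alpha-y\|\le\alpha\|\nabla f(y)+s\|\to0$. If every $\alpha$ failed, (2) would give $\|Ez_\alpha-Ey\|>\frac12\|z_1-y\|>0$, contrary to continuity.

The choice of $\alpha$ gives
$$\frac{\|y-z\|}{2\alpha}\le\|\xi\|\le\frac{3\|y-z\|}{2\alpha},\qquad \langle\xi,y-z\rangle\ge\frac{\|y-z\|^2}{2\alpha}.$$
This proves the claim about acceptance. It also shows that a returned half-space lies at distance at least $\|y-z\|/3$ from $y$. The half-space contains $\Omega$ by monotonicity of $\partial(f+g)$ in the first case, and by Lemma 1(iii) in the second.

Suppose $\|\xi\|>\varepsilon$. If $\alpha=1$, then $\|y-z\|\ge2\varepsilon/3$. Otherwise $2\alpha$ failed, and (2) gives
$$\|Ez_{2\alpha}-Ey\|>\|z-y\|/(4\alpha)>\varepsilon/6.$$
Uniform continuity on bounded sets yields $\|z_{2\alpha}-y\|\ge\delta$ for a uniform $\delta>0$, with $\delta=\varepsilon/(6L)$ in the Lipschitz case. By (2), $\|z-y\|\ge\delta/2$. □

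## 3. Convergence Analysis

Condition 1 is assumed throughout this section. We first give a substitute for the projection onto $\Omega$. It maintains an intersection $Q$ of finitely many half-spaces and its *centre* $y=P_Qu$. To *cut* with a half-space means to intersect $Q$ with it and recompute $y$. Write $m(y)=\|y-u\|^2$.

**Algorithm 1.** **Initial Step:** Given $u\in\mathcal H$ and $\varepsilon>0$, set $Q=\mathcal H$, $q=1$ and $J=\lceil\log_2N\rceil+6$.

*Step 0 (new trial).* Put $\Delta=\varepsilon q^{3/2}/18$ and $y^0=y$. Let $B$ be the closed ball of radius $\Delta$ about $y^0$. Set $v_i=y^0$ and $w_i=1$ for all $i$.

*Step 1.* While no point has been certified, or $y$ is farther than $\varepsilon$ from the last certified point, run both tests at $y$. If both accept, certify $y$. Otherwise cut with a returned half-space.

*Step 2.* If $m(y)>m(y^0)+\Delta^2$, the trial *escapes*: replace $q$ by $\min\{2q,\lfloor N^{1/4}\rfloor\}$ and go to Step 0.

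*Step 3.* Define the following quantities, which are computed only when needed:
$$z_i=\frac{\sqrt N\,y+v_i}{\sqrt N+1},\qquad r_i=z_i-T_iz_i,\qquad H_i=\{p:\langle r_i,z_i-p\rangle\ge\tfrac12\|r_i\|^2\},$$
$$d_i=\operatorname{dist}(y,H_i),\qquad \ell_i=\min\{1,Nd_i^2/\Delta^2\}.$$

* With probability $N/(N+1)$, take a *sample*: draw $i$ with probability proportional to $w_i$ and cut with $H_i$.
* Otherwise make a *sweep*: record $y$ and compute every $\ell_i$. Replace each $w_i$ by $2^{\ell_i}w_i$. For each $i$ with $\ell_i<1$, replace $v_i$ by $P_B(v_i-\frac12\sqrt N\,r_i)$.

*Step 4.* The sweeps of the trial form consecutive blocks of $J$ sweeps. When a block is completed, *keep* it if $m$ grew by at most $\Delta^2/q$ from its first sweep to its last. Otherwise discard it and restore the $v_i$, but not the $w_i$, to their values before the block. As long as fewer than $q$ blocks have been kept, go to Step 1.

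*Step 5.* If $\max_iw_i<2^J$, return the average $x$ of the $qJ$ centres recorded in the kept blocks. Otherwise the trial *fails*: go to Step 0 with the same $q$.

**Algorithm 2.** Choose $x_0\in\mathcal H$. For $n\ge1$, let $x_n$ be the output of Algorithm 1 with $u=F(x_{n-1})$ and $\varepsilon=\varepsilon_n:=2^{-n}$.

**Remark 1.** The method uses no knowledge of $L$, $\kappa$ or the distance to $\Omega$. It stores the vectors $v_i$ and the half-spaces. Computing $P_Qu$ is a finite-dimensional quadratic program that needs no evaluations, and we do not count its cost.

In Lemmas 4–6, let $R\ge\operatorname{dist}(u,\Omega)$ and $\varrho=R/\varepsilon$.

**Lemma 4.** *Every centre satisfies $m(y)\le R^2$ and*
$$\langle u-y,p-y\rangle\le0\qquad(p\in\Omega). \tag{3}$$
*The output also satisfies (3). If the centre $y'$ occurs after $y$, then*
$$\|y'-y\|^2\le m(y')-m(y). \tag{4}$$
*Only finitely many tests are run. If $\nabla f$ is $L$-Lipschitz, their number is $O(1+(1+L^2)\varrho^2)$.*

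**Proof.** By Lemmas 1(ii) and 3, every cut retains $\Omega$. Lemma 1(i) gives the statements about centres. The left side of (3) is convex in $y$, so (3) passes to averages.

By (4), a cut with a half-space at distance $d$ from the centre raises $m$ by at least $d^2$. Lemma 3 therefore bounds the number of rejections. Between two certifications $m$ grows by more than $\varepsilon^2$, so there are at most $1+\varrho^2$ certifications. □

Whenever Step 3 is executed, $m(y)\le m(y^0)+\Delta^2$. Hence $y$, $v_i$ and $z_i$ lie in $B$. For the same reason, a trial discards fewer than $q$ blocks.

**Lemma 5.** *Algorithm 1 stops with probability one. Its expected number of evaluations of the $T_i$ is $O\big(J(N+N\varrho^{2/3}+\sqrt N\varrho^2)\big)$, with an absolute constant.*

**Proof.** Condition on the history before a given trial. The trial has at most $2qJ$ sweeps, and the expected number of samples before each sweep is at most $N$. Its expected cost is therefore at most $4qJN$.

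We show that it fails with probability at most $\frac12$. At an execution of Step 3, put $\bar\ell=\sum_iw_i\ell_i/\sum_iw_i$. Let $X$ be the sum of $\bar\ell$ over the sweeps of the trial. Let $Y$ be the sum of the sampled values $\ell_i$ over its samples. Given the past, Step 3 increases $X$ by $\bar\ell/(N+1)$ and $Y$ by $N\bar\ell/(N+1)$ in expectation. Thus $\mathbb EX=\mathbb EY/N$.

A sample raises $m$ by at least $d_i^2\ge\ell_i\Delta^2/N$. Before the last sample, $m$ has grown by at most $\Delta^2$. Hence $Y\le N+1$ and $\mathbb EX\le2$. Since $2^\ell\le1+\ell$ on $[0,1]$, we have $\sum_iw_i\le Ne^X$. Failure requires $Ne^X\ge2^J\ge64N$, so $X>4$. Markov's inequality gives the assertion.

Let stage $j\ge0$ consist of the trials made after exactly $j$ escapes. They use $q_j=\min\{2^j,\bar q\}$, where $\bar q=\lfloor N^{1/4}\rfloor$. A stage has at most two trials in expectation, so its expected cost is at most $8q_jJN$.

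An escape raises $m$ by more than $\Delta^2$. Thus stage $j$ is reached only if
$$\sum_{l<j}q_l^3\le324\varrho^2.$$
Let $j^*$ be the largest such $j$. Among the $q_l$ with $l<j^*$, those below $\bar q$ are distinct powers of two, each at most $7\varrho^{2/3}$. Their sum is at most $14\varrho^{2/3}$. Those equal to $\bar q$ have sum at most $324\varrho^2/\bar q^2\le1296\varrho^2/\sqrt N$. Finally, $\sum_{j\le j^*}q_j\le1+2\sum_{l<j^*}q_l$. This proves the bound, and Lemma 4 then gives termination. □

**Lemma 6.** *The output of Algorithm 1 satisfies (1).*

**Proof.** Fix $i$, put $G=I-T_i$, and consider the last trial. Index the sweeps in its kept blocks by $t=1,\dots,qJ$. Write $y_t,z_t,r_t,d_t,\ell_t$ for their data for this $i$, and $v_t,v_t^+$ for the values of $v_i$ before and after sweep $t$.

Since $w_i<2^J$, we have $\sum_t\ell_t<J$. Call $t$ *good* if $\ell_t<1$, and *bad* otherwise. There are fewer than $J$ bad sweeps, so every kept block contains a good one. Put $\pi(t)=t$ for good $t$. For bad $t$, let $\pi(t)$ be a good sweep of the same block. Let $\bar z$ and $\bar r$ be the averages of $z_{\pi(t)}$ and $r_{\pi(t)}$ over all $t$. Then $\bar z\in B$.

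The definitions give
$$z_t-v_t=\sqrt N(y_t-z_t),\qquad \|y_t-z_t\|\le\frac{2\Delta}{\sqrt N},\qquad \langle r_t,y_t-z_t\rangle+\tfrac12\|r_t\|^2\le d_t\|r_t\|. \tag{5}$$
Let $t$ be good. Then $d_t<\Delta/\sqrt N$, so (5) yields
$$\|r_t\|\le6\Delta/\sqrt N. \tag{6}$$
The update of $v_i$ gives
$$\|v_t^+-\bar z\|^2\le\|v_t-\bar z\|^2-\sqrt N\langle r_t,v_t-\bar z\rangle+\tfrac N4\|r_t\|^2.$$
By (5),
$$\langle r_t,y_t-z_t\rangle+\tfrac14\|r_t\|^2\le d_t\|r_t\|-\tfrac14\|r_t\|^2\le d_t^2=\ell_t\Delta^2/N.$$
Combining these estimates with the first identity in (5), we obtain
$$\sqrt N\,\langle r_t,z_t-\bar z\rangle\le\|v_t-\bar z\|^2-\|v_t^+-\bar z\|^2+\ell_t\Delta^2. \tag{7}$$

Bad sweeps do not change $v_i$, and the changes made in discarded blocks are undone. So (7) telescopes over the good sweeps, with sum at most $(1+J)\Delta^2$. For each bad $t$, (6) gives $\sqrt N\langle r_{\pi(t)},z_{\pi(t)}-\bar z\rangle\le12\Delta^2$. Therefore
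$$\frac1{qJ}\sum_t\langle r_{\pi(t)},z_{\pi(t)}-\bar z\rangle\le\frac{14\Delta^2}{q\sqrt N}. \tag{8}$$

Lemma 1(ii) gives
$$\langle G\bar z-r_{\pi(t)},\bar z-z_{\pi(t)}\rangle\ge\tfrac12\|G\bar z-r_{\pi(t)}\|^2.$$
On averaging over $t$, the terms containing $G\bar z$ on the left cancel. Hence the left side of (8) is at least $\frac12\|G\bar z-\bar r\|^2$. With (6), this gives
$$\|G\bar z\|\le\frac{6\Delta}{\sqrt N}+\frac{6\Delta}{q^{1/2}N^{1/4}}.$$

By (4), two centres of a kept block are at most $\Delta/\sqrt q$ apart. Since fewer than $J$ sweeps are bad, (5) gives $\|x-\bar z\|\le\Delta q^{-3/2}+2\Delta/\sqrt N$. The mapping $G$ is $2$-Lipschitz and $q\le N^{1/4}$. Consequently
$$\|Gx\|\le\frac{10\Delta}{\sqrt N}+\frac{6\Delta}{q^{1/2}N^{1/4}}+\frac{2\Delta}{q^{3/2}}\le\frac{18\Delta}{q^{3/2}}=\varepsilon.\qquad\square$$

**Theorem 1.** *Assume Condition 1. Let $x^*=P_\Omega F(x^*)$ and*
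$$R=\max\Big\{1,\ \|x_0-x^*\|,\ \frac{\|F(x^*)-x^*\|}{1-\kappa}\Big\},\qquad\varrho_n=R/\varepsilon_n.$$
*With probability one, Algorithm 2 generates an infinite sequence satisfying (a) and (b). Its cost satisfies (c).*

(a) *The sequence $\{x_n\}$ converges strongly to $x^*$.*

(b) *For every $n\ge1$, $\max_i\|x_n-T_ix_n\|\le\varepsilon_n$. Within distance $3\varepsilon_n$ of $x_n$ there are a point $x_n'$ with*
$$(f+g)(x_n')-\min(f+g)\le(R+3)\varepsilon_n$$
*and a point $x_n''\in C$ that is an average of $\varepsilon_n$-solutions of the VIP. If $A$ is monotone, then $\langle Av,x_n''-v\rangle\le(\|v-x^*\|+R+3)\varepsilon_n$ for all $v\in C$.*

(c) *The expected number of evaluations of the $T_i$ used to compute $x_1,\dots,x_n$ is at most*
$$c_1\big(N\varrho_n^{2/3}+\sqrt N\,\varrho_n^2\big)\log 2N,$$
*where $c_1$ is an absolute constant. If $\nabla f$ is also $L$-Lipschitz, the number of evaluations of $A$, $P_C$, $\nabla f$ and $\mathrm{prox}_{\alpha g}$ is at most $c(L)\varrho_n^2$, independently of $N$.*

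**Proof.** The point $x^*$ exists and is unique because $P_\Omega F$ is a contraction. By Lemma 5, all iterates are defined with probability one. Put $u_n=F(x_{n-1})$. We proceed in four claims.

**Claim 1.** *The points $u_n$ and $x_n$, and all centres, lie within distance $R$ of $x^*$.*

Let $y$ be $x_n$ or a centre of the $n$th call. Inequality (3) gives
$$\|y-x^*\|^2\le\langle u_n-x^*,y-x^*\rangle. \tag{9}$$
Hence $\|y-x^*\|\le\|u_n-x^*\|\le\kappa\|x_{n-1}-x^*\|+(1-\kappa)R$. The claim follows by induction.

**Claim 2.** *Statements (b) and (c) hold.*

Lemma 6 bounds the fixed-point residuals. Each recorded centre is within $\varepsilon_n$ of a certified point. By Lemma 3, for each pair $(E,h)$ it is within $3\varepsilon_n$ of a point $z$ that has some $\xi\in Ez+\partial h(z)$ with $\|\xi\|\le\varepsilon_n$. These points satisfy $\|z-x^*\|\le R+3$. Let $x_n'$ and $x_n''$ be their averages for $(\nabla f,g)$ and $(A,\iota_C)$, respectively.

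In the first case, $(f+g)(z)-(f+g)(x^*)\le\langle\xi,z-x^*\rangle$. In the second, if $A$ is monotone, $\langle Av,z-v\rangle\le\langle\xi,z-v\rangle$ for $v\in C$. Averaging gives (b).

Statement (c) follows from Lemmas 4 and 5 by summing geometric series, since $\varrho_j\ge1$. Under the Lipschitz assumption, each test tries $O(\log(2+L))$ step sizes.

**Claim 3.** *Every weak cluster point $\bar x$ of $\{x_n\}$ belongs to $\Omega$.*

By (b), Lemma 1(ii) and weak lower semicontinuity of $f+g$, we have $\bar x\in\bigcap_i\mathrm{Fix}(T_i)\cap S_*$. Suppose $\bar x\notin\mathrm{VI}(C,A)$. Choose $e$ with
$$\langle e,\bar x\rangle>\sup\{\langle e,p\rangle:p\in\mathrm{VI}(C,A)\}.$$
Among the points averaged in $x_n''$, choose $z_n$ with $\langle e,z_n\rangle\ge\langle e,x_n''\rangle$. Along a subsequence, $x_n\rightharpoonup\bar x$ and $z_n\rightharpoonup z$. Then $\langle e,z\rangle\ge\langle e,\bar x\rangle$, whereas $z\in\mathrm{VI}(C,A)$ by Lemma 2. This is a contradiction.

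**Claim 4.** *Statement (a) holds.*

Claim 3 and Lemma 1(i) give $\limsup_n\langle F(x^*)-x^*,x_n-x^*\rangle\le0$. By (9),
$$\|x_n-x^*\|^2\le\kappa\|x_{n-1}-x^*\|\,\|x_n-x^*\|+\langle F(x^*)-x^*,x_n-x^*\rangle.$$
Thus $a=\limsup_n\|x_n-x^*\|$ is finite and satisfies $a^2\le\kappa a^2$. Hence $a=0$. □

**Theorem 2.** *Let $A,f,g,T_i$ and $\Omega$ satisfy Condition 1. Let $\omega:\mathcal H\to\mathbb R$ be $\sigma$-strongly convex with $L_\omega$-Lipschitz gradient, and take $F=I-s\nabla\omega$ with $0<s<2/L_\omega$. Then Theorem 1 applies, and $x^*$ is the minimizer of $\omega$ over $\Omega$.*

**Proof.** The gradient is $\sigma$-strongly monotone and $1/L_\omega$-cocoercive [23]. Hence
$$\|F(x)-F(z)\|^2\le\big(1-s\sigma(2-sL_\omega)\big)\|x-z\|^2.$$
The identity $x^*=P_\Omega F(x^*)$ means that $\langle\nabla\omega(x^*),p-x^*\rangle\ge0$ for all $p\in\Omega$. □

## 4. Optimality of the Evaluation Count

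Let $\mathcal H$ be infinite-dimensional. Take $C=\mathcal H$, $A=0$, $f=g=0$ and $F=0$, so that only the CFPP remains.

A method chooses queries $(i,x)$ using a random seed and the earlier answers, and receives $T_ix$. It is a *span method* if each query point, and the output, lies in the linear span of the earlier answers. Started at the origin, Algorithm 2 and the algorithm of [1] are span methods.

Our examples act on finitely many orthonormal coordinates and leave the orthogonal complement unchanged. The proof uses only the following consequence of the span property.

**(Z)** A coordinate that vanishes in all earlier answers also vanishes in the next query or output.

The next lemma gives two mappings that agree on an axis, although one of them bends a sector out of the plane.

**Lemma 7.** *For $0<\tau\le\pi/4$ there are nonexpansive mappings $\Psi_0,\Psi_1:\mathbb R^2\to\mathbb R^3$, vanishing at the origin, such that:*

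(i) *$\Psi_0(s,0)=\Psi_1(s,0)$ for all $s$, and the third component of $\Psi_0$ is identically zero;*

(ii) *$\Psi_0(s,s\tan\tau)=(s,s\tan\tau,0)$ and $\Psi_1(s,s)=(s,s,0)$ for $s\ge0$;*

(iii) *for $0\le t\le s$, the third component of $\Psi_1(s,t)$ is at least $\sqrt\tau\min\{t,(s-t)/\sqrt2\}$.*

**Proof.** Write $(s,|t|)=r(\cos\phi,\sin\phi)$ with $\phi\in[0,\pi]$, and put $\Psi_j(s,t)=r\Gamma_j(\phi)$. Here $\Gamma_0(\phi)$ is the point of the unit sphere with longitude $\max\{\phi,\tau\}$ and latitude $0$. The point $\Gamma_1(\phi)$ has longitude and latitude
$$\max\{\phi,\ \tau+(1-4\tau/\pi)\phi\},\qquad \sqrt\tau\,\max\{0,\min\{\phi,\pi/4-\phi\}\}.$$
Both curves have speed at most one, since $(1-4\tau/\pi)^2+\tau\le1$. The angle between $\Gamma_j(\phi)$ and $\Gamma_j(\phi')$ is therefore at most $|\phi-\phi'|$. The law of cosines shows that $\Psi_j$ is nonexpansive.

Statements (i) and (ii) are immediate. For (iii), use $\sin(\sqrt\tau\,\psi)\ge\sqrt\tau\sin\psi$ on $[0,\pi/4]$, together with $r\sin\phi=t$ and $r\sin(\pi/4-\phi)=(s-t)/\sqrt2$. □

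**Theorem 3.** *There are absolute constants $c_2,\varrho_0>0$ with the following property. Let $\mathcal H$ be infinite-dimensional, $N\ge2$ and $\varrho=R/\varepsilon\ge\varrho_0$. Consider a possibly randomized span method that uses at most*
$$c_2\Big(N\varrho^{2/3}+\frac{\sqrt N\,\varrho^2}{\log^{7/2}\varrho}\Big)$$
*evaluations. Then there are nonexpansive $T_1,\dots,T_N$, with a common fixed point of norm at most $R$, for which its output satisfies (1) with probability at most $1/3$.*

By Markov's inequality, a bound of the same order holds for the expected cost of a span method that always returns a point satisfying (1).

**Proof.** It suffices to treat the two terms separately.

**Claim 1.** *At least $\lfloor\varrho^2/9\rfloor-1$ evaluations are needed.*

Use $d=\lfloor\varrho^2/9\rfloor$ coordinates. Let $T_1$ set the first coordinate to $3\varepsilon$, let $T_2(x_1,\dots,x_d)=(x_d,x_1,\dots,x_{d-1})$, and let the other mappings be the identity. The vector with all coordinates $3\varepsilon$ is a common fixed point of norm at most $R$. Condition (1) forces $x_1\ge2\varepsilon$ and $x_d\ge\varepsilon$. By (Z), this requires $d-1$ evaluations of $T_2$.

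*Construction for the remaining claims.* Fix integers $K,M\ge1$ and a number $D>0$. Take main coordinates $\theta_0,\dots,\theta_K$, and let $T_N$ set $\theta_0$ to $D$. Form disjoint *teams* of $M$ mappings from the others. Any mappings left over are the identity.

Each team is assigned *links* $(a,b)$, with $0\le a<b\le K$, whose intervals $[a,b]$ are pairwise disjoint. Each link has a *key*, chosen independently and uniformly from its team. A mapping acts as follows on each link of its team and leaves all other coordinates unchanged.

* A *short link* is $(b-1,b)$. The key replaces $\theta_{b-1}$ and $\theta_b$ by their mean. The other members do nothing. Two teams, one for odd $b$ and one for even $b$, carry all $K$ short links.
* A *long link* $(a,b)$, with $k=b-a$, has its own coordinate $\zeta$. It also has coordinates $\eta_1,\dots,\eta_k$, separately for each member of its team. Denote new values by primes. Each member shifts its own coordinates, $\eta_{j+1}'=\eta_j$ for $j<k$, and sets
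$$\begin{aligned}(\theta_a',\eta_1',\zeta')&=\Psi_0(\theta_a,\eta_k),&\theta_b'&=\theta_b&&\text{if it is not the key},\\ (\theta_a',\eta_1',\zeta')&=\Psi_1(\theta_a,\theta_b),&\theta_b'&=\eta_k&&\text{if it is the key}.\end{aligned}$$

In a long link, each input coordinate is used at most once. Different links of a team involve different coordinates. Hence every $T_i$ is nonexpansive.

**Claim 2.** *For any such family of links, a method with at most $n$ evaluations outputs a point with $\theta_K\neq0$ with probability at most $4n/(MK)$.*

Introduce a counter $p$, initially $0$. A link is *open* if $a\le p<b$, so each team has at most one open link. Charge an evaluation of $T_i$ to the open link of its team, if there is one. At the $(b-a)$th evaluation of $T_i$ charged to $(a,b)$, say that $i$ is *examined* for this link. If $i$ is the key, set $p=b$ before the answer is returned.

We verify three statements by induction.

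1. All queries and answers so far vanish at $\theta_j$ for $j>p$.
2. For a link with $b>p$, they vanish at $\zeta$. They also vanish at the coordinate $\eta_j$ of member $i$ whenever $j$ exceeds the number of evaluations of $T_i$ charged to the link.
3. The answers are determined by the seed, the outcomes of the examinations, and the keys of the links with $b\le p$.

By (Z), a new query inherits statements 1 and 2. Consider one link of the evaluated mapping. If $b\le p$ after the update of the counter, there is nothing to check. If $a>p$, all its inputs and outputs are zero. Otherwise the link was open and remains open, so the query has $\theta_b=0$.

If $i$ has now been examined, it is known not to be the key, and the statements follow from the formulas. If not, the link is long and $\eta_k=0$. By Lemma 7(i), the two formulas then give the same answer, with $\theta_b'=\zeta'=0$. This completes the induction.

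Given the information in statement 3, the key of an open link is uniform among its unexamined members. Call an examination *early* if fewer than $M/2$ members were examined for that link before it. An early examination finds the key with conditional probability at most $2/M$. It raises $p$ by at most $b-a$, and it accounts for $b-a$ evaluations. So early examinations contribute at most $2n/M$ to $\mathbb Ep$.

A link whose key is found later has been charged at least $(b-a)M/2$ evaluations. Such links contribute at most $2n/M$ to $p$. Thus $\mathbb Ep\le4n/M$. An output with $\theta_K\ne0$ requires $p=K$, and Markov's inequality proves the claim.

Consequently, if (1) forces $\theta_K\neq0$ and $n\le MK/12$, some choice of keys makes the success probability at most $1/3$.

**Claim 3.** *Order $N\varrho^{2/3}$ evaluations are needed.*

For $N=2$, use Claim 1. For $N\ge3$, use only short links, with
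$$M=\lfloor(N-1)/2\rfloor,\qquad K=\lfloor(\varrho^2/18)^{1/3}\rfloor,\qquad D=3K\varepsilon.$$
The point with all $\theta_j=D$ is a common fixed point, and its squared norm is at most $18K^3\varepsilon^2\le R^2$. Condition (1) gives
$$\theta_0\ge D-\varepsilon,\qquad\theta_b\ge\theta_{b-1}-\sqrt2\,\varepsilon. \tag{10}$$
Hence $\theta_K>0$, and Claim 2 applies.

**Claim 4.** *Order $\sqrt N\varrho^2/\log^{7/2}\varrho$ evaluations are needed.*

Put $\lambda=\lceil2\log_2\varrho\rceil$ and $M=\lfloor(N-1)/(\lambda+2)\rfloor$. If $M<2$, then $N=O(\lambda)$ and Claim 1 suffices. Otherwise put
$$\tau=M^{-1/2},\qquad\delta=\frac{3\varepsilon}{\sqrt\tau},\qquad D=4\lambda\delta,\qquad K=\Big\lfloor\frac{\varrho^2}{720\lambda^3\sqrt M}\Big\rfloor.$$
If $K=0$, the asserted bound is $O(N)$ and Claim 3 suffices. We may thus assume $1\le K<2^\lambda$.

In addition to the two teams of short links, use teams numbered $l=0,\dots,\lambda-1$. Team $l$ carries the long links $(b-2^l,b)$, where $b\le K$ is an odd multiple of $2^l$.

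Set every $\theta_j=D$ and every $\zeta=0$. Set $\eta_j=D$ for keys and $\eta_j=D\tan\tau$ for the other members. By Lemma 7(ii), this is a common fixed point. The links of a team have total length at most $K$, and $M\tan^2\tau\le2$. So the squared norm of this point is at most
$$(K+1)D^2+3\lambda KD^2\le5\lambda KD^2=720\lambda^3\sqrt M\,K\varepsilon^2\le R^2.$$

Now let $x$ satisfy (1), and consider a long link $(a,b)$. A member other than the key gives $|\zeta|\le\varepsilon$. The key then shows that the third component of $\Psi_1(\theta_a,\theta_b)$ is at most $2\varepsilon$. Since $\sqrt\tau\,\delta/\sqrt2>2\varepsilon$, Lemma 7(iii) yields
$$\theta_b\ge\delta\quad\Longrightarrow\quad\theta_b\ge\theta_a-\delta. \tag{11}$$

Let $\nu(b)\le\lambda$ be the number of ones in the binary expansion of $b$. We show by induction that
$$\theta_b\ge D-(1+\nu(b))\delta.$$
For $b=0$, this follows from (10). For $b\ge1$, the induction hypothesis and (10) give $\theta_b\ge D-(\lambda+2)\delta\ge\delta$. The long link ending at $b$ starts at an index $a$ with $\nu(a)=\nu(b)-1$. So (11) completes the induction.

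In particular $\theta_K>0$. Claim 2 gives a lower bound of $MK/12$, which has order $\sqrt N\varrho^2/\lambda^{7/2}$. □

**Remark 2.** If the indices of $n$ evaluations are fixed in advance, some index occurs at most $n/N$ times. Assign the shift of Claim 1 to this index. Every span method with such a fixed order therefore needs at least $N(\lfloor\varrho^2/9\rfloor-1)$ evaluations in the worst case. This includes the algorithm of [1], for every choice of its parameters.

**Remark 3.** In the nonseparable space $\ell^2([0,1])$, Theorem 3 holds for all measurable methods, without the span assumption. Place the coordinates of the examples at independent uniform labels in $[0,1]$, and regard the labels as part of the seed. As long as (Z) holds for these coordinates, the transcript does not depend on the labels of those that have vanished in every answer. The next query or output has countable support, so it misses those labels with probability one. Thus (Z) holds almost surely.

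## 5. An Application

Consider the LASSO model of [1] on $\mathbb R^d$, with
$$f(x)=\|\mathcal Ax-v\|^2,\qquad g(x)=\mu\|x\|_1,\qquad\omega(x)=\tfrac12\|x\|^2.$$
Suppose the image must also solve a VIP satisfying Condition 1 and match $N$ nonlinear measurements $\Phi_i(x)=b_i$, where each $\Phi_i$ is firmly nonexpansive. Such measurement models are studied in [24]. The mappings $T_ix=x-\Phi_i(x)+b_i$ are nonexpansive, although the functions $\|\Phi_i(x)-b_i\|$ need not be convex.

Assume $\Omega\ne\emptyset$, and take $x_0=0$ and $F=0$. By Theorem 2, $x_n$ converges with probability one to the point $x^*$ of least norm in $\Omega$. By (9), $\|x_n\|\le\|x^*\|$ for every $n$. All measurements are matched to accuracy $\varepsilon\in(0,1)$ after an expected
$$O\big((N\varrho^{2/3}+\sqrt N\varrho^2)\log 2N\big),\qquad\varrho=\max\{1,\|x^*\|\}/\varepsilon,$$
evaluations of the $\Phi_i$. The bound does not depend on $d$.

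## 6. Conclusions

Under the assumptions of [1] on the data, strong convergence for the CBOP with VIP and CFPP constraints can be obtained, with probability one, together with an explicit evaluation bound. Adaptive sampling and averaging reduce the worst-case cost of (1) from order $N\varrho^2$ to $\tilde O(N\varrho^{2/3}+\sqrt N\varrho^2)$ in expectation. For $N\ge2$, this is optimal up to logarithms among span methods in infinite dimension.

The bounds concern residuals and evaluations. We give no rate for $\|x_n-x^*\|$. When $A$ is only pseudomonotone, we do not bound the VIP residual of the averaged point. The best deterministic bound and the exact logarithmic factors are not determined here.

## References

1. Zeng, Y.; Ceng, L.-C.; Zheng, L.-F.; Wang, X. Modified double inertial extragradient-like approaches for convex bilevel optimization problems with VIP and CFPP constraints. *Symmetry* **2024**, *16*, 1324.
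2. Korpelevich, G.M. The extragradient method for finding saddle points and other problems. *Ekon. Mat. Metod.* **1976**, *12*, 747–756.
3. Ceng, L.C.; Petruşel, A.; Qin, X.; Yao, J.C. A modified inertial subgradient extragradient method for solving pseudomonotone variational inequalities and common fixed point problems. *Fixed Point Theory* **2020**, *21*, 93–108.
4. Sabach, S.; Shtern, S. A first order method for solving convex bilevel optimization problems. *SIAM J. Optim.* **2017**, *27*, 640–660.
5. Lieder, F. On the convergence rate of the Halpern-iteration. *Optim. Lett.* **2021**, *15*, 405–418.
6. Park, J.; Ryu, E.K. Exact optimal accelerated complexity for fixed-point iterations. *Proc. ICML*, 2022.
7. Boţ, R.I.; Chenchene, E.; Hulett, D.A. Fast diagonal methods for convex optimization over monotone inclusions. arXiv:2612.00366.
8. Gibali, A.; Reich, S.; Zalas, R. Outer approximation methods for solving variational inequalities in Hilbert space. arXiv:1702.00812.
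9. Barros, P.; Guigues, V.; Behling, R.; Santos, L.-R. New operator designs for Halpern iterations with explicit rates under Hölder error bounds. arXiv:2601.14451.
10. Haugazeau, Y. *Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes*. Thesis, Université de Paris, 1968.
11. Cai, X.; Alacaoglu, A.; Diakonikolas, J. Variance reduced Halpern iteration for finite-sum monotone inclusions. *Proc. ICLR*, 2024.
12. Carmon, Y.; Jambulapati, A.; Jin, Y.; Sidford, A. Thinking inside the ball: Near-optimal minimization of the maximal loss. *Proc. COLT*, 2021.
13. Asi, H.; Carmon, Y.; Jambulapati, A.; Jin, Y.; Sidford, A. Stochastic bias-reduced gradient methods. *Proc. NeurIPS*, 2021.
14. Takahashi, W.; Takeuchi, Y.; Kubota, R. Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces. *J. Math. Anal. Appl.* **2008**, *341*, 276–286.
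15. Solodov, M.V.; Svaiter, B.F. A hybrid projection-proximal point algorithm. *J. Convex Anal.* **1999**, *6*, 59–70.
16. Tseng, P. A modified forward-backward splitting method for maximal monotone mappings. *SIAM J. Control Optim.* **2000**, *38*, 431–446.
17. Bello Cruz, J.Y.; Nghia, T.T.A. On the convergence of the forward-backward splitting method with linesearches. *Optim. Methods Softw.* **2016**, *31*, 1209–1238.
18. Clarkson, K.L. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM* **1995**, *42*, 488–499.
19. Kovalev, D.; Horváth, S.; Richtárik, P. Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop. *Proc. ALT*, 2020.
20. Zinkevich, M. Online convex programming and generalized infinitesimal gradient ascent. *Proc. ICML*, 2003.
21. Zarantonello, E.H. Projections on convex sets in Hilbert space and spectral theory. In *Contributions to Nonlinear Functional Analysis*; Academic Press, 1971.
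22. Nesterov, Y. *Introductory Lectures on Convex Optimization*; Kluwer, 2004.
23. Bauschke, H.H.; Combettes, P.L. *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed.; Springer, 2017.
24. Combettes, P.L.; Woodstock, Z.C. A fixed point framework for recovering signals from nonlinear transformations. *Proc. EUSIPCO*, 2020.
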